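# A Dichotomy for the Determination of Nondominated Sets: Block Structure for Any Number of Linear Objectives, Topology for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nondominated set of a multiobjective linear problem with a bounded feasible set is a tree of blocks glued at single points. We find all the trees that occur with $k\ge3$ objectives, and we determine what can be learned about them without enumeration. A summary of the tree, called its signature, is computed in polynomial time, for any $k$ and under any degeneracy. For fixed $k\ge3$, a property of the tree that is not a function of the signature cannot be decided in polynomial time, unless NP = RP. For three objectives, the tree determines the topological type, so the dichotomy covers every topological property. We also show that, with three objectives, it is coNP-complete to decide whether the efficient set is a single face. All the lower bounds hold for nondegenerate problems.

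**Key Words.** Multiobjective linear programming, nondominated set, maximal efficient faces, connectedness, computational complexity.

## 1. Introduction

The efficient vertices of a multiobjective linear problem form a connected graph, and the classical way to determine the efficient set is to traverse it (Refs. 1–4). Armand and Malivert (Ref. 1) showed that a lexicographic rule preserves connectedness under degeneracy. Their method visits every efficient vertex by depth-first search and then assembles the maximal efficient faces. Other methods search the faces directly (Ref. 5). For a fixed number of objectives and a bounded feasible set, the nondominated vertices can be listed in output-polynomial time (Ref. 6). The hardness result noted in Ref. 6 for efficient basic solutions comes from degenerate unbounded polyhedra (Ref. 7).

There may be exponentially many efficient vertices even when the trade-offs form one curve, one sheet, or one face. It is therefore natural to ask how much of this overall picture can be obtained without the traversal. The nondominated set is contractible and even collapsible (Refs. 8, 9), but it may branch, narrow to a curve, or be pinched at a point. We record these features in a labeled tree, the *skeleton*. If the problem is nondegenerate and distinct efficient points have distinct objective values, the skeleton is the tree of biconnected components of the graph of Ref. 1, with unbranched chains of bridges merged.

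For bounded feasible sets, we prove the following results.

- With $k\ge3$ objectives, the possible skeletons are exactly those with at most $k$ end blocks (Theorem 4.1).
- The tips and branch points, their arrangement, and the types of the adjacent blocks can be computed in polynomial time (Theorem 3.1). We call this information the *signature*.
- For fixed $k\ge3$, no other property of the skeleton can be decided in polynomial time, unless NP = RP. Under the randomized strong exponential time hypothesis, deciding such a property costs essentially as much as visiting all efficient vertices (Theorem 5.1).
- For $k=3$, there are 25 signatures, and the dichotomy applies to all topological properties of the nondominated set (Corollary 5.1).
- Already for $k=3$, the maximal efficient faces of a nondegenerate problem cannot be listed in output-polynomial time, unless P = NP (Theorem 5.2).

The lower bounds use several known ideas. Our feasible sets are deformed cubes (Ref. 10). Rectifier networks have been related to linear programs in Ref. 11 and to cubical complexes in Ref. 12, and iterated tent maps appear in Ref. 13. NP-hard problems have been hidden along exponentially long parametric paths in Refs. 14 and 15. A theorem asserting the hardness of all nontrivial counting properties of circuits is given in Ref. 16. To our knowledge, the list of skeletons, the algorithm, the dichotomy, and the three-objective theorem on faces are new.

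Section 2 describes the block structure, and Section 3 computes the signature. Section 4 constructs problems with a prescribed skeleton. Section 5 derives the lower bounds.

## 2. Efficiency and Blocks

Consider the problem
$$\max\{CY: Y\in P\},\qquad P=\{Y\in\mathbb R^n: AY\le b,\ Y\ge0\},$$
where $C$ has $k$ rows and vector inequalities are componentwise. Throughout, the data are rational and **$P$ is nonempty and bounded**. We write $P^*$ for the efficient set, $Q=C(P)$ for the image polytope, and $Z=C(P^*)$ for the nondominated set. Every point of $Q$ lies below a point of $Z$. We denote by $u^i$ a lexicographic maximum of $Q$ in which $z_i$ is maximized first. It is a vertex of $Q$ and belongs to $Z$.

Let $\Lambda=\{\lambda>0:\sum_i\lambda_i=1\}$. For $\lambda\in\Lambda$, let $P(\lambda)$ and $Q(\lambda)$ be the faces maximizing $\lambda\cdot CY$ and $\lambda\cdot z$. Then $P(\lambda)=P\cap C^{-1}Q(\lambda)$, and $P^*$ is the union of the $P(\lambda)$ (Ref. 1, Proposition 2.1).

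The *faces of $Z$* are the faces of $Q$ contained in $Z$. The *cell* of such a face $G$ is $\{\lambda\in\Lambda:Q(\lambda)=G\}$. The cells are cut out on $\Lambda$ by the normal fan of $Q$, and they form the weight set decomposition (Ref. 17). Thus the cell of $G$ is a relatively open convex set of dimension $k-1-\dim G$. Its closure meets the cell of $G'$ if and only if $G\subset G'$.

The cells of vertices are called *regions*. The union $W$ of the other cells is the *wall set*. A point $\lambda$ lies outside $W$ exactly when $P(\cdot)$ is constant near $\lambda$.

For $c\in Z$, put
$$Z_i(c)=\{z\in Z:z_i>c_i\}.$$
Let $H(c)$ be the graph on the indices $i$ with $Z_i(c)\ne\varnothing$, in which $i$ and $j$ are adjacent if some $z\in Q$ satisfies $z_i>c_i$ and $z_j>c_j$. This graph is obtained from $O(k^2)$ linear programs.

**Proposition 2.1.** The set $Z$ is contractible. The components of $Z\setminus\{c\}$ are the sets $\bigcup_{i\in I}Z_i(c)$, where $I$ runs over the components of $H(c)$.

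**Proof.** The first assertion is known, but the argument is short. Fix a point $M$ lying above all of $Q$. Send $y\in Q$ to the point of $\{z\in Q:z\ge y\}$ nearest to $M$. This polytope depends continuously on $y$, by Hoffman's error bound (Ref. 18). The map is therefore continuous, and it retracts $Q$ onto $Z$.

The set $Z\cap\{z_i\ge t\}$ is the nondominated set of $Q\cap\{z_i\ge t\}$, so it is connected or empty. Taking the union over $t>c_i$, we see that $Z_i(c)$ is connected or empty. The sets $Z_i(c)$ are open in $Z$ and cover $Z\setminus\{c\}$. Two of them meet exactly when their indices are adjacent in $H(c)$. □

On the faces of $Z$ of positive dimension, take the equivalence relation generated by inclusion. The union of a class is a *block*. A block has *type E* if it is a single edge, and *type D* otherwise. Distinct blocks can meet only in vertices. A vertex lying in several blocks is a *joint*; it is *simple* if it lies in exactly two. An *end block* is a block with at most one joint.

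**Proposition 2.2.** Suppose that $Z$ is not a point.

(i) The incidence graph of blocks and joints is a tree, and there are at most $k$ end blocks.

(ii) If $c$ is a vertex, then $Z\setminus\{c\}$ has one component for each block containing $c$. Any other point $c\in Z$ leaves two components if its block has type E, and one otherwise.

(iii) A vertex of an E block that is not a joint is one of the $u^i$.

(iv) The blocks correspond bijectively to the components of $W$. A block contains a vertex if and only if its component meets the closure of the region of that vertex.

**Proof.** The set $Z$ is obtained from its blocks by identifying finitely many vertices. Hence it is homotopy equivalent to the wedge of the blocks and the incidence graph. By Proposition 2.1, the graph is a tree and every block is contractible.

The maximal faces of a D block have dimension at least two, and any two are linked by a chain of maximal faces in which consecutive ones share an edge. Such a block stays connected when any one point is removed. This gives (ii).

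Let $B$ be an end block with joint $c$. The component $B\setminus\{c\}$ contains a nonempty $Z_i(c)$, and hence contains $u^i$. These components are disjoint for distinct end blocks, which completes (i). For (iii), apply the same argument to the midpoint of the edge: the half-edge that it cuts off contains some $u^i$, which must be its vertex.

Assertion (iv) follows from the closure relation between cells. □

The *skeleton* of the problem is this tree, with its blocks labeled E or D. Two E blocks sharing a simple joint are always merged into one. If $Z$ is a point, the skeleton is empty. An *abstract skeleton* is any tree of this form: joints have degree at least two, and E blocks have degree at most two.

Call a problem *regular* if every vertex of $P$ is nondegenerate and $C$ is one-to-one on $P^*$. In that case $P^*$ and $Z$ are isomorphic complexes, and their graph is the graph of efficient bases in Ref. 1. The graph of a D block is 2-connected, since it is built from 2-connected polytope graphs sharing edges. The blocks are therefore the biconnected components of the graph of $Z$.

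**Proposition 2.3.** For $k=3$, the skeleton determines $Z$ up to homeomorphism.

**Proof.** No two points of $Z$ are comparable, so projection along $(1,1,1)$ embeds $Z$ in the plane. The graph of a D block is 2-connected, so its outer boundary is a cycle. The block is contractible, and hence fills the disc bounded by this cycle. Its joints lie on the cycle, and there are at most three of them by Proposition 2.2(i). Any bijection between two sets of at most three boundary points extends to a homeomorphism of discs. An isomorphism of skeletons can thus be realized block by block. □

A *tip* is a vertex as in Proposition 2.2(iii). A *branch point* is a joint that is not simple. Tips and branch points are called *landmarks*. The components left when they are removed from $Z$ are the *parts*. A part corresponds to a maximal group of blocks connected through simple joints.

The *signature* is the incidence tree of landmarks and parts. Each incidence is labeled with the type of the block of the part that contains the landmark. A point has the empty signature.

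The signature is determined by the skeleton. It is also a topological invariant: branch points leave at least three components, tips are free ends of arcs, and a label is E exactly when the part is an arc near the landmark. The signature has at most $\max(k,2)$ leaves and no landmark of degree two. For fixed $k$, there are thus finitely many signatures.

## 3. Determination of the Signature

Tips are easy to locate by Proposition 2.2(iii). A branch point may be exponentially many pivots away from every $u^i$, and we locate it by a fixed-point equation. For $i\ne j$ and $t\le u^i_i$, define the nonincreasing function
$$\varphi_{ij}(t)=\max\{z_j:z\in Q,\ z_i\ge t\}.$$

**Proposition 3.1.** Let $c$ be a branch point, and let $i,j,l$ belong to three different components of $H(c)$. Then $c_i$ is the unique fixed point of $\psi=\varphi_{li}\circ\varphi_{jl}\circ\varphi_{ij}$, and
$$c_j=\varphi_{ij}(c_i),\qquad c_h=\min\{\varphi_{ih}(c_i),\varphi_{jh}(c_j)\}\quad(h\ne i,j).\tag{1}$$

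**Proof.** We always have $\varphi_{ih}(c_i)\ge c_h$. Suppose that the inequality is strict, and take $z\in Q$ with $z_i\ge c_i$ and $z_h>c_h$. Moving $z$ slightly toward $u^i$ shows that $i$ and $h$ are adjacent in $H(c)$. So equality holds unless they are adjacent, and the same is true with $j$ or $l$ in place of $i$.

This gives $\psi(c_i)=c_i$. It also gives (1), since no index is adjacent to both $i$ and $j$. Finally, $\psi$ is a composition of three nonincreasing maps, so $t-\psi(t)$ is strictly increasing. □

**Subroutine SIGNATURE**

*Step S1.* Compute $u^1,\dots,u^k$. If they coincide, return the empty signature.

*Step S2.* For each triple of distinct indices $(i,j,l)$, search for the fixed point of $\psi$ by bisection and rational reconstruction. If the search succeeds, form $c$ by (1). Keep $c$ if it belongs to $Z$ and $H(c)$ has at least three components.

*Step S3.* Let $c$ run over the points kept and the $u^i$. For each component $I$ of $H(c)$, choose $i\in I$. Let $p(c,I)$ maximize $\sum_h z_h$ over
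$$\{z\in Q:z\ge(1-\varepsilon)c+\varepsilon u^i\},$$
where $\varepsilon$ is specified below. Label $(c,I)$ with E if $H(p(c,I))$ is disconnected, and with D otherwise.

*Step S4.* Declare $u^i$ a tip if $H(u^i)$ is connected and its label is E. The landmarks are these tips and the points kept in Step S2. If there are none, return a single part. Otherwise, put two points $p(c,I)$ attached to landmarks in the same part exactly when no landmark separates them.

**Theorem 3.1.** SIGNATURE computes the signature in time polynomial in the size of $(A,b,C)$. The number of objectives may be part of the input, and no nondegeneracy is assumed.

**Proof.** We use the standard size bounds for rational polyhedra (Ref. 19, Chapter 10). The vertices of $Q$ have polynomial size, and $Q$ is described by inequalities each of polynomial size.

A branch point is a vertex. Polynomially many bisection steps, followed by continued fraction rounding, therefore recover $c_i$ exactly. Each step solves three linear programs, and membership in $Z$ is also tested by linear programming. By Propositions 2.1, 2.2, and 3.1, Step S2 keeps exactly the branch points.

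In Step S3, the point $p=p(c,I)$ lies in $Z_i(c)$. The vertex $c$ maximizes $\lambda\cdot z$ on $Q$ for some $\lambda\ge(1,\dots,1)$ of polynomial size. Let $\Delta$ be the diameter of $Q$ in the maximum norm. From $p_h-c_h\ge-\varepsilon\Delta$ for all $h$ and $\lambda\cdot(p-c)\le0$, we obtain
$$\|p-c\|_\infty\le\varepsilon\Delta\sum_h\lambda_h.$$
A face of $Q$ that misses $c$ lies in a hyperplane of polynomial size that misses $c$. We can thus fix in advance an $\varepsilon>0$ of polynomial size for which $p$ lies in no such face. Then $p$ is not a vertex, and its block contains $c$. The label is correct by Proposition 2.2(ii).

Step S4 finds all the tips by Proposition 2.2(iii). By the tree structure, two points that are not landmarks lie in the same part exactly when no landmark separates them. This can be tested, since the component of $Z\setminus\{c\}$ containing $z$ is read from $H(c)$ and any index $h$ with $z_h>c_h$. □

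**Example 3.1.** Let $Q$ be the convex hull of $0$, $(1,-2,-2)$, $(-2,1,-2)$, and $(-2,-2,1)$. The wall set consists of the three disjoint segments $\lambda_i=2/3$, so $Z$ consists of three edges meeting at $0$. Each $\varphi_{ij}(t)$ equals $-t/2$ on $[-2,0]$ and $-2t$ on $[0,1]$. Step S2 finds the fixed point $t=0$, and (1) gives the branch point.

## 4. Construction of Problems with a Prescribed Skeleton

We first show how to prescribe the wall set. Write $y^+=\max(y,0)$. A *network* is a list of functions on $\Lambda$, called *units*, of the form
$$p_i(\lambda)=\lambda\cdot C^i+\sum_{j<i}w_{ij}\,p_j(\lambda)^+,\qquad i=1,\dots,n,$$
with rational coefficients. Constants are linear on $\Lambda$. Moreover, $|y|=2y^+-y$ and $(-y)^+=y^+-y$, so these operations may also be applied to earlier units.

A network is *transversal* if any $j$ distinct units have a common zero set of dimension at most $k-1-j$. A negative bound means that the set is empty.

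Put $\omega=\max\{1,\max|w_{ij}|\}$ and $\varepsilon=1/(4n\omega)$. The *problem of the network* has the objective matrix with columns $C^i$ and the constraints
$$0\le Y_j\le U_j(Y):=\varepsilon^j+\sum_{i>j}w_{ij}Y_i,\qquad j=1,\dots,n.$$

**Proposition 4.1.** The feasible set is a nondegenerate combinatorial cube, and
$$P(\lambda)=\{Y\in P:\ Y_j=0\text{ if }p_j(\lambda)<0,\ \ Y_j=U_j(Y)\text{ if }p_j(\lambda)>0\}.\tag{2}$$
If the network is transversal, then the problem is regular and $W$ is the union of the zero sets of the units.

**Proof.** Downward induction on $j$ gives $\varepsilon^j/2\le U_j(Y)\le3\varepsilon^j/2$ whenever $Y_{j+1},\dots,Y_n$ satisfy their constraints. So the two bounds on $Y_j$ are never active together, and they can be imposed independently for different $j$. This proves the first assertion. Substituting for $\lambda\cdot C^i$ gives
$$\lambda\cdot CY=\sum_j\varepsilon^jp_j^+-\sum_jp_j^+\,(U_j(Y)-Y_j)-\sum_j(-p_j)^+\,Y_j,$$
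which proves (2).

Assume transversality. No unit vanishes on an open set, so (2) is locally constant exactly where no unit vanishes. This identifies $W$.

If exactly $j$ units vanish at $\lambda$, then $\dim P(\lambda)=j$, and the cell of $Q(\lambda)$ lies in their common zero set. Hence $\dim Q(\lambda)\ge j$, and $C$ is one-to-one on $P(\lambda)$. Since $P(\lambda)=P\cap C^{-1}Q(\lambda)$, it is one-to-one on $P^*$. □

Let $\Phi$ be a formula in conjunctive normal form with $r\ge1$ variables, $\mu\ge1$ clauses, and $s$ satisfying assignments. We may assume that no variable occurs twice in a clause. For a real parameter $t$, set
$$q_1=t,\qquad q_{i+1}=2|q_i|-1,\qquad x=q_{r+1}.$$
Interpret the $i$th variable as $q_i$ and its negation as $-q_i$. A literal is true when it is positive. For $h=1,\dots,\mu$, put $K_h=2^{r+1}+h$ and
$$d_h=1-K_h\sum_{\ell\text{ in clause }h}\ell^+,\qquad v=\sum_hd_h^+.$$
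Thus $0\le v\le\mu$. The units $q_1,\dots,q_r,d_1,\dots,d_\mu$ form the *counter* of $\Phi$.

**Lemma 4.1.** (i) The set $\{t:|x|\le1/2\}$ consists of $2^r$ disjoint intervals in $(-1,1)$, called *cores*, one for each assignment. Between consecutive cores, some $q_i$ with $i\le r$ vanishes.

(ii) On each core, and on each of the half-lines $t\le-1$ and $t\ge1$, no unit of the counter vanishes. There, $v$ is constant and equals the number of violated clauses. For $|t|\ge1$, we have $x=1+2^r(|t|-1)$.

(iii) The units of the counter have pairwise disjoint zero sets, with $O(\mu2^r)$ points in all.

**Proof.** By induction, the zeros of $q_1,\dots,q_i$ cut $[-1,1]$ into $2^i$ intervals, one for each sign pattern, and $q_{i+1}$ maps each of them affinely onto $[-1,1]$. For $|t|\ge1$, we have $|q_i|=1+2^{i-1}(|t|-1)$. This proves (i) and the formula for $x$.

For $|t|\le1$, we have $1-|q_{i+1}|=2\min(|q_i|,1-|q_i|)$. Hence
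$$1-|q_j|\le2^{j-i}|q_i|\qquad(i<j\le r+1).$$
Put $\delta=2^{-r-1}$. It follows that at most one of $|q_1|,\dots,|q_r|$ is less than $\delta$, and that none is on a core. A true literal of value at least $\delta$ makes $d_h$ negative, while $d_h=1$ if the clause has no true literal. This proves (ii).

If $d_h=0$, the clause therefore has exactly one true literal, and $\min_{i\le r}|q_i|=1/K_h$. These values are positive and distinct. Since $q_i$ takes each value at most $2^{i-1}$ times, (iii) follows. □

### Modules

From now on, $k\ge3$. Write $\lambda(S)=\sum_{i\in S}\lambda_i$. Take a nonempty proper subset $S$ of the objectives and a closed rational interval $I\subset(1/2,1)$. Let $t$ be the increasing affine function of $\lambda(S)$ that maps $I$ onto $[-3,3]$. The set $\{\lambda\in\Lambda:|t|\le3\}$ is a *slab*. Choose an index $a$ in $S$ or in its complement, on a side with at least two elements. Then $t$ and $\lambda_a$ are independent affine coordinates on $\Lambda$.

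A *module* consists of *level units*, which depend only on $t$, and an *arch unit* $\lambda_a-\eta g(t)$ for each of its *profiles* $g$. Every module contains the level units $t-2$ and $-t-2$. Put
$$\rho=(t-2)^++(-t-2)^+,\qquad L=2^{r+2}+\mu.$$
We use the five modules of Table 1.

**Table 1.** Modules and the words that they produce.

| Module | Further level units | Profiles | Word |
|---|---|---|---|
| plain E | none | none | E |
| plain D | none | $1-2\rho$ | D |
| (a) | counter, $x-\frac14$ | $\frac18-\lvert x-\frac14\rvert-v$ | E(DE)$^s$ |
| (b) | counter, $x-\frac14$, $x+\frac14$ | $\frac18-\lvert x\pm\frac14\rvert-v$, both signs | E(DDE)$^s$ |
| (c) | counter, $x$ | $\lvert x\rvert-\frac14+v-L\rho$ | D(ED)$^s$ |

All profiles are at most $L$, and they are negative for $|t|\ge3$. We take $\eta>0$ with $\eta L<1-\max I$. All zeros of a module then lie in $|t|<3$. By Lemma 4.1, its level units vanish on finitely many level sets of $t$, called *level walls*, and only one level unit vanishes on each.

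Let $J$ be a maximal interval on which a profile $g$ is positive. For each $t\in J$, the equation $\lambda_a=\eta g(t)$ defines a nonempty convex subset of the level set, and a point of it can be chosen continuously in $t$. These sets form a connected *arch*, which meets every level wall with $t\in J$. The zero set of a module therefore has two kinds of components:

- an arch with the level walls that it meets, denoted by D;
- an isolated level wall, denoted by E.

Reading the components by increasing $t$, and replacing EE by E, gives the word in Table 1. For the plain modules this is clear. For the others, Lemma 4.1 gives the following descriptions.

- In (a), the profile is positive exactly where $1/8<x<3/8$ in a satisfying core.
- In (b), the interval $-3/8<x<-1/8$ is added. No level wall lies between the two intervals of a core.
- In (c), the profile is nonpositive on $[-2,2]$ exactly where $|x|\le1/4$ in a satisfying core. Each such interval contains the single level wall $x=0$. For $|t|\ge2$, the profile decreases affinely with $|t|$.

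In all cases, each component contains a level wall, and consecutive components are separated by a level set free of zeros, with $|t|<2$.

### Plans

A *plan* is a tree with at least one edge and with a module on each edge, at most one of which is not plain. A node of degree at least three may be declared *fused* if all its edges carry plain D or (c).

The *skeleton of the plan* is formed by replacing each edge with the string of blocks given by its word. At a fused node, the adjacent D blocks become one block. At any other inner node, the adjacent blocks share a joint.

**Proposition 4.2.** Fix $k\ge3$ and a plan with at most $k$ leaves. From $\Phi$, one can construct in polynomial time a regular problem with $k$ objectives that has the skeleton of the plan. Its feasible set is a combinatorial cube, and it has $O(\mu2^r)$ efficient vertices.

**Proof.** *Placement.* Root the plan at a leaf, and map the objectives onto the leaves. For an edge $e$, let $S_e$ be the set of objectives assigned to leaves below $e$. Choose intervals $I_e\subset(1/2,1)$ so that $I_e$ lies strictly to the left of $I_f$ whenever $f$ is below $e$. Place the module of $e$ in the corresponding slab, with coordinate $t_e$.

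Comparable edges have nested sets $S_e$. Incomparable edges have disjoint sets, whose weights cannot both exceed $1/2$. Consequently, on the slab of $e$,
$$t_h>3\ \text{ if $h$ is above $e$},\qquad t_h<-3\ \text{ for every other }h\ne e.\tag{3}$$
In particular, the slabs are disjoint.

*Links.* Consider a fused node with upper edge $e$, and each lower edge $f$ in turn. We have $S_f\subsetneq S_e$. Let $\theta\in I_e$ correspond to $t_e=1$, and let $\theta'\in I_f$ correspond to $t_f=-1$. The pair $(\lambda(S_f),\lambda(S_e))$ ranges over an open triangle. Add an affine unit that vanishes when this pair lies on the chord from $(\theta,\theta)$ to $(\theta',1)$. Call its zero set the *link to $f$*.

On this link, $\theta<\lambda(S_f)<\theta'$, so
$$t_h>1\ \text{ if $h$ is above $f$},\qquad t_h<-1\ \text{ otherwise},\qquad |t_h|>3\ \text{ if }h\ne e,f.\tag{4}$$
Links to comparable edges are disjoint by (4). Links to incomparable edges are disjoint because $\lambda(S_f)>1/2$ on the link to $f$. The link crosses the level walls $t_e=2$ and $t_f=-2$. By (4), it connects the last component of $e$ to the first component of $f$ and meets no other component.

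*Transversality.* At any point, at most one level unit, one arch unit, and one link unit vanish. Each has a zero set of dimension at most $k-2$. Since $t$ and $\lambda_a$ are independent, a level wall meets an arch in dimension at most $k-3$. The same holds for a level wall and a link, since $t$ is not constant on a link that meets its slab.

It remains to intersect a link with an arch, and possibly with the level wall $t=\pm2$ that the link crosses. On the link, the weights of the three sets $S_f$, $S_e\setminus S_f$, and the complement of $S_e$ are affine functions of $t$. There are two cases.

- If $a$ is not alone in its set, then $t$ and $\lambda_a$ remain independent on the link. The two intersections have dimensions at most $k-3$ and $k-4$.
- If $a$ is alone in its set, then $\lambda_a$ is an affine function of $t$ on the link. Choose $\eta L$ smaller than its value at $t=\pm2$. In the range allowed by (4), the profile is affine on each side of this level. The arch equation thus holds for at most two values of $t$, neither of which is $\pm2$.

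We may therefore take $\eta=\eta_0/L$, with $\eta_0$ depending only on the plan and on $k$. The network is transversal and has polynomial size. By Propositions 4.1 and 2.2(iv), the blocks are those of the plan. An isolated level wall is a single cell and gives an E block. Every other component has a point where two units vanish, and gives a D block.

*Joints.* A level set separating two consecutive components of a module misses $W$. Its region is adjacent to both components, and gives their joint.

Now take an unfused inner node with upper edge $e$, and put
$$R=\{\lambda\in\Lambda:\ t_e\ge3,\ \ t_f\le-3\text{ for every lower edge }f\}.$$
By (3) and (4), this convex set misses $W$ and contains the level sets $t_e=3$ and $t_f=-3$. Moving from one of these into its slab, we first meet the extreme component of that module. Hence the region containing $R$ gives a joint common to all the blocks at this node.

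The joints found are distinct. Each has a region containing a level set of some slab, with $t_e>-2$. Two such level sets in the same slab are separated by a level wall. If they lie in the slabs of $e$ and $f$, where $f$ is not below $e$, then the wall $t_e=-2$ separates them, by (3).

These incidences connect all the blocks. Since the incidence graph is a tree, there are no others.

*Size.* By (2) and regularity, the efficient vertices correspond to distinct sign vectors of the network. The level units of the module that is not plain have $O(\mu2^r)$ sign patterns, and the number of other units is bounded. □

**Theorem 4.1.** Let $k\ge3$. A nonempty abstract skeleton occurs for a problem with $k$ objectives if and only if it has at most $k$ end blocks. It then occurs for a regular problem on a combinatorial cube.

**Proof.** Necessity is Proposition 2.2(i). For sufficiency, represent each block with at most two joints by an edge with a plain module. Represent each other block by a star of plain D edges with a fused center. This plan has one leaf for each end block, or two leaves if there is only one block. Apply Proposition 4.2 with any fixed $\Phi$. □

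With Proposition 2.3, this lists all topological types for three objectives. Call a *chain* a nonempty finite string of arcs and discs, joined successively at distinct boundary points. The types are a point, a chain, three chains issuing from one point, and three chains issuing from distinct boundary points of a disc.

## 5. Complexity Results

We compare skeletons through three *moves* on strings of blocks linked by simple joints:
$$\text{(a)}\ \ \mathrm{EDE}\leftrightarrow\mathrm E,\qquad\text{(b)}\ \ \mathrm{EDDE}\leftrightarrow\mathrm E,\qquad\text{(c)}\ \ \mathrm{DED}\leftrightarrow\mathrm D.$$
The inner blocks of the string have no further joints. The single block on the right inherits all the further joints of the two outer blocks.

**Proposition 5.1.** Let $k\ge3$. Two skeletons with at most $k$ end blocks and with the same signature are connected by moves, through skeletons with at most $k$ end blocks.

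**Proof.** We bring each part to a form determined by the signature.

Two D blocks sharing a simple joint can be merged by the sequence
$$\mathrm{DD}\ \to\ \mathrm{DED\,DED}\ \to\ \mathrm{DED}\ \to\ \mathrm D.$$
The first step uses (c) twice and leaves all the other joints on the two outermost blocks. The second step uses (b), and the third uses (c). Two D blocks linked by an E block through simple joints are merged by (c). None of these steps increases the number of end blocks.

After repetition, each part has at most one D block. A part without a D block is a single E block, and we expand it by (a). This increases the number of end blocks only when that block is the whole skeleton, and then the number becomes two.

Each part is now one D block. It reaches each of its landmarks directly if the label is D, and through one E block if the label is E. The resulting skeleton depends only on the signature. □

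Call a formula in conjunctive normal form *unambiguous* if $s\le1$. We use two published results.

- If satisfiability of unambiguous formulas can be decided in polynomial time, then NP = RP (Ref. 20).
- The *randomized strong exponential time hypothesis* states that, for every $\varepsilon>0$, there is a clause width for which no bounded-error algorithm decides satisfiability in time $O(2^{(1-\varepsilon)r})$. It implies the same statement for unambiguous formulas (Ref. 21).

**Theorem 5.1.** Fix $k\ge3$, and let $\Pi$ be any property of skeletons with at most $k$ end blocks. Consider deciding $\Pi$ for a given problem with $k$ objectives.

(i) If $\Pi$ depends only on the signature, then it can be decided in polynomial time.

(ii) Otherwise, it cannot be decided in polynomial time unless NP = RP. Under the randomized strong exponential time hypothesis, it cannot be decided in time $N^{1-\varepsilon}$ times a polynomial in the input size, for any $\varepsilon>0$, where $N$ is the number of efficient vertices. Both bounds hold for regular problems on combinatorial cubes.

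**Proof.** There are finitely many signatures, so (i) follows from Theorem 3.1.

In case (ii), Proposition 5.1 gives skeletons $T$ and $T'$ with at most $k$ end blocks, separated by $\Pi$, such that $T$ is obtained from $T'$ by contracting one string.

Build a plan for $T'$ as in Theorem 4.1, but represent this whole string by one edge, carrying the module with the same name as the move. Each end of this edge is chosen according to the further joints of the corresponding outer block:

- with no further joint, the end is a leaf;
- with one, the end is that joint;
- with several, which can happen only in (c), the end is a fused node with a plain D edge leading to each of them.

The plan has at most $k$ leaves. By Table 1, its skeleton is $T$ when $s=0$ and $T'$ when $s=1$. Proposition 4.2 thus reduces satisfiability of unambiguous formulas to $\Pi$ or to its negation, with $N=O(\mu2^r)$. Both assertions follow. □

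**Remark 5.1.** For a regular problem, the search of Ref. 1 takes polynomial time per efficient vertex, if its linear subproblems are solved in polynomial time. The biconnected components of the resulting graph give the skeleton. Under the hypothesis in (ii), this dependence on $N$ cannot be improved by any fixed power.

**Corollary 5.1.** The nondominated sets of three-objective problems fall into 25 classes according to their signatures. Unless NP = RP, a topological property of these sets can be decided in polynomial time if and only if it is a union of classes. For regular problems, the same holds for the efficient set $P^*$.

**Proof.** By Proposition 2.3, a topological property is a property of the skeleton, so Theorem 5.1 applies. For regular problems, $P^*$ is homeomorphic to $Z$.

One class consists of the point. If there is no branch point, the signature is the number of tips, which gives four classes. Otherwise there is exactly one branch point, and it has three branches. Each branch starts with E or D, and either contains a tip or does not. This gives $\binom{6}{3}=20$ classes. All of them occur, by Theorem 4.1. □

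For the recognition of a single shape, no randomized reduction is needed.

**Corollary 5.2.** Fix $k\ge3$ and a nonempty skeleton $T$ with at most $k$ end blocks. It is coNP-hard to decide whether a regular problem with $k$ objectives has skeleton $T$. In particular, for three objectives, it is coNP-hard to decide whether $P^*$ is an arc, whether it is a disc, and whether the graph of efficient bases is 2-connected.

**Proof.** In a plan for $T$, replace one plain E by (a), or one plain D by (c). The skeleton is $T$ if $s=0$, and it has $s$ additional D blocks otherwise. □

We finally return to the problem of Ref. 1. A face can be specified by its active constraints, so an efficient set with few maximal faces has a short description. Nevertheless, that description is hard to find.

**Theorem 5.2.** From $\Phi$, one can construct in polynomial time a three-objective problem on a nondegenerate combinatorial cube whose maximal efficient faces are one facet and exactly $s$ two-dimensional faces. Consequently, for every fixed $k\ge3$, and even for nondegenerate feasible sets:

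(i) deciding whether $P^*$ is a face of $P$ is coNP-complete;

(ii) counting the maximal efficient faces is #P-hard;

(iii) unless P = NP, these faces cannot be listed in time polynomial in their number and the input size.

**Proof.** Put $\xi=\lambda_1-1/3$ and $\zeta=\lambda_2-1/3$. In the counter, replace $t$ by $\xi$ and multiply every constant term by $\zeta$. For $\zeta>0$, each of the functions $q_i,d_h,x,v$ becomes $\zeta$ times its former value at $t=\xi/\zeta$. Append the two units
$$p_{n-1}=x-\zeta/4,\qquad p_n=\zeta/8-|p_{n-1}|-v-1/80,$$
and apply (2), which does not require transversality.

At the center of $\Lambda$, the last unit is negative and all the others vanish. So the facet $F=\{Y\in P:Y_n=0\}$ is efficient. It contains every $P(\lambda)$ with $p_n(\lambda)<0$.

If $p_n(\lambda)\ge0$, then $\zeta\ge1/10$, and $\xi/\zeta$ lies in the core of a satisfying assignment $\alpha$. The first $n-2$ units then have nonzero signs determined by $\alpha$.

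Conversely, let $\alpha$ be a satisfying assignment. Define $\lambda^\alpha$ by taking $\zeta=1/10$, and $\xi/\zeta$ in the core of $\alpha$ with $x=\zeta/4$. Since $|\xi|\le1/10$, this point lies in $\Lambda$. Exactly the last two units vanish there. Thus $P(\lambda^\alpha)$ is a two-dimensional efficient face, and it contains every $P(\lambda)$ associated with $\alpha$ in the preceding paragraph. These faces are distinct and are not contained in $F$, which has dimension at least three. The first assertion follows.

Adding zero objectives extends the construction to $k>3$. We obtain (ii) and the hardness in (i). For (iii), run the listing algorithm for the time allowed when there is one face. The formula is unsatisfiable exactly when the algorithm stops after listing only $F$.

It remains to prove membership in coNP. Choose efficient vertices forming an affine basis of the affine hull of $P^*$. If their barycenter is efficient, it lies in some $P(\lambda)$. This face contains all the chosen vertices, and so equals $P^*$. Hence $P^*$ fails to be a face exactly when some set of at most $n+1$ efficient vertices has an inefficient barycenter. Such a certificate is checked by linear programming. □

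**Remark 5.2.** Three objectives are the exact threshold for (iii). With two objectives, the maximal efficient faces are the preimages of the edges of $Z$, unless $Z$ is a point. The dichotomic method finds them in output-polynomial time (Refs. 6, 22). Assertion (iii) is consistent with the algorithms for nondominated vertices, because the image of $F$ has exponentially many vertices.

## 6. Conclusions

For bounded problems with a fixed number of objectives, at least three, the signature is exactly the part of the skeleton that can be determined in polynomial time, unless NP = RP. A point that splits the nondominated set into three pieces is found by bisection, while it is NP-hard to detect a point that splits it into two. For every other property of the skeleton of a regular problem, the complete traversal of Ref. 1 cannot be essentially shortened under the randomized strong exponential time hypothesis. These difficulties persist without any degenerate vertex.

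Two questions remain open. For $k\ge4$, blocks of type D need not be discs, and our dichotomy does not cover topological properties that depend on their internal structure. We also do not classify the topological properties of $P^*$ when $C$ is not one-to-one on it.

## References

1. ARMAND, P., and MALIVERT, C., *Determination of the Efficient Set in Multiobjective Linear Programming*, Journal of Optimization Theory and Applications, Vol. 70, pp. 467–489, 1991.
2. YU, P. L., and ZELENY, M., *The Set of All Nondominated Solutions in Linear Cases and a Multicriteria Simplex Method*, Journal of Mathematical Analysis and Applications, Vol. 49, pp. 430–468, 1975.
3. ECKER, J. G., HEGNER, N. S., and KOUADA, I. A., *Generating All Maximal Efficient Faces for Multiple Objective Linear Programs*, Journal of Optimization Theory and Applications, Vol. 30, pp. 353–381, 1980.
4. ARMAND, P., *Finding All Maximal Efficient Faces in Multiobjective Linear Programming*, Mathematical Programming, Vol. 61, pp. 357–375, 1993.
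5. SAYIN, S., *An Algorithm Based on Facial Decomposition for Finding the Efficient Set in Multiple Objective Linear Programming*, Operations Research Letters, Vol. 19, pp. 87–94, 1996.
6. BÖKLER, F., EHRGOTT, M., MORRIS, C., and MUTZEL, P., *Output-Sensitive Complexity of Multiobjective Combinatorial Optimization*, Journal of Multi-Criteria Decision Analysis, Vol. 24, pp. 25–36, 2017.
7. KHACHIYAN, L., BOROS, E., BORYS, K., ELBASSIONI, K., and GURVICH, V., *Generating All Vertices of a Polyhedron Is Hard*, Discrete and Computational Geometry, Vol. 39, pp. 174–190, 2008.
8. PELEG, B., *Topological Properties of the Efficient Point Set*, Proceedings of the American Mathematical Society, Vol. 35, pp. 531–536, 1972.
9. BALLA, G., JOSWIG, M., and WEIS, L., *Shellings of Unbounded Polyhedra*, arXiv:2506.07241, 2025.
10. AMENTA, N., and ZIEGLER, G. M., *Deformed Products and Maximal Shadows of Polytopes*, Contemporary Mathematics, Vol. 223, pp. 57–90, 1999.
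11. HERTRICH, C., and LOHO, G., *Neural Networks and (Virtual) Extended Formulations*, arXiv:2411.03006, 2024.
12. MASDEN, M., *Algorithmic Determination of the Combinatorial Structure of the Linear Regions of ReLU Neural Networks*, arXiv:2207.07696, 2022.
13. TELGARSKY, M., *Benefits of Depth in Neural Networks*, Proceedings of the 29th Conference on Learning Theory, pp. 1517–1539, 2016.
14. DISSER, Y., and SKUTELLA, M., *The Simplex Algorithm Is NP-Mighty*, ACM Transactions on Algorithms, Vol. 15, Article 5, 2019.
15. SUGISHITA, N., and CARVALHO, M., *Complexity of Bilevel Linear Programming with a Single Upper-Level Variable*, Preprint, 2025.
16. BORCHERT, B., and STEPHAN, F., *Looking for an Analogue of Rice's Theorem in Circuit Complexity Theory*, Mathematical Logic Quarterly, Vol. 46, pp. 489–504, 2000.
17. BENSON, H. P., and SUN, E., *A Weight Set Decomposition Algorithm for Finding All Efficient Extreme Points in the Outcome Set of a Multiple Objective Linear Program*, European Journal of Operational Research, Vol. 139, pp. 26–41, 2002.
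18. HOFFMAN, A. J., *On Approximate Solutions of Systems of Linear Inequalities*, Journal of Research of the National Bureau of Standards, Vol. 49, pp. 263–265, 1952.
19. SCHRIJVER, A., *Theory of Linear and Integer Programming*, Wiley, Chichester, England, 1986.
20. VALIANT, L. G., and VAZIRANI, V. V., *NP Is as Easy as Detecting Unique Solutions*, Theoretical Computer Science, Vol. 47, pp. 85–93, 1986.
21. CALABRO, C., IMPAGLIAZZO, R., KABANETS, V., and PATURI, R., *The Complexity of Unique k-SAT: An Isolation Lemma for k-CNFs*, Journal of Computer and System Sciences, Vol. 74, pp. 386–393, 2008.
22. ANEJA, Y. P., and NAIR, K. P. K., *Bicriteria Transportation Problem*, Management Science, Vol. 25, pp. 73–78, 1979.
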